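\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\law}{\overset{\mathrm{law}}{\longrightarrow}}

\begin{document}

\begin{center}
{\Large\textbf{A phase transition in drift estimation for non-ergodic equations with monotone drift and weighted fractional noise}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider the equation $X_0=0$, $dX_t=\theta f(X_t)dt+dB^{a,b}_t$. Here $B^{a,b}$ is a weighted fractional Brownian motion with known parameters $a>-1$, $|b|<1$, $|b|<a+1$, and $f$ is a known nondecreasing Lipschitz function with $f(0)=0$. Put $H=(1+a+b)/2$. We prove that $\theta$ can be estimated consistently from a continuous record on $[0,T]$, $T\to\infty$, if and only if $\int_\R f(x)^2|x|^{2/H-3}dx=\infty$. For $\theta>0$ and $f'(x)\sim\kappa|x|^{\kappa-1}$ at infinity, $0<\kappa<1$, there are three regimes. If $\kappa>1-1/H$, the maximum likelihood and least squares estimators are asymptotically normal at the optimal rate $T^{1/(1-\kappa)-H}$. If $\kappa=1-1/H$, the optimal rate is $\sqrt{\log T}$ and least squares is inconsistent. Maximum likelihood is efficient in both cases. If $\kappa<1-1/H$, the laws of the whole trajectory are mutually equivalent. The critical case rests on a path-by-path uniqueness theorem for a scale-invariant equation with non-Lipschitz drift.
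\end{abstract}

\noindent\textbf{Key words}: Weighted fractional Brownian motion; Nonlinear drift; Integral test; Asymptotic efficiency; Path-by-path uniqueness.

\section{Introduction}

A repelling drift is usually easy to estimate, because it soon dominates the noise. For diffusions whose drift has linear or power growth, see Dietz and Kutoyants \cite{DK} and Kutoyants \cite[Section 3.5]{K}. This paper determines when estimation remains possible under a noise that has memory and a varying intensity.

The weighted fractional Brownian motion (wfBm) of Bojdecki, Gorostiza and Talarczyk \cite{BGT} is the continuous centered Gaussian process $B=B^{a,b}$ with
\begin{equation}\label{cov}
E(B_tB_s)=\int_0^{s\wedge t}u^a\left[(t-u)^b+(s-u)^b\right]du .
\end{equation}
Throughout, $a>-1$, $|b|<1$ and $|b|<a+1$. The self-similarity index of $B$, its local regularity away from the origin, and the exponent which will turn out to be critical are, respectively,
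\[
H=\frac{1+a+b}{2},\qquad h=\frac{1+b}{2},\qquad \kappa_c=1-\frac1H=\frac{a+b-1}{a+b+1}.
\]
For fractional Brownian motion (fBm) one has $H=h<1$, whereas here $H$ can be any positive number.

We study the solution of
\begin{equation}\label{sde}
X_0=0;\qquad dX_t=\theta f(X_t)dt+dB_t,
\end{equation}
where $a,b,f$ are known and $\theta$ is unknown, under the standing assumption
\begin{itemize}
\item[$(\mathcal H)$] $f:\R\to\R$ is nondecreasing and Lipschitz, $f(0)=0$, and $f\not\equiv0$.
\end{itemize}
The condition $f(0)=0$ excludes a degeneracy: if $H>1$, then $X_t/t\to\theta f(0)$ as $t\downarrow0$.

For $f(x)=x$ and $\theta>0$, the process $X$ is the non-ergodic weighted fractional Ornstein-Uhlenbeck process. Least squares estimation in this model was studied for some $a<0$ in \cite{SYY,CSC}. Alsenafi, Al-Foraih and Es-Sebaiy \cite{AAE}, building on \cite{EEO}, covered all $(a,b)$ and obtained the rate $T^{-a/2}e^{\theta T}$. For nonlinear equations driven by fBm, sufficient conditions for consistency are given in \cite{TV} for maximum likelihood, and in \cite{HNZ,PTV} for other estimators in ergodic models. A singular mean-reverting drift with more general Gaussian noise is treated in \cite{MRY}. We are not aware of a necessary and sufficient condition, or of optimal rates, for \eqref{sde} with nonlinear $f$ and general $(a,b)$.

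We consider the maximum likelihood estimator (MLE) $\widehat\theta_T$, constructed in Section 3, and the least squares-type estimator (LSE)
\begin{equation}\label{lse}
\widetilde\theta_T=\frac{\int_0^{X_T}f(x)dx}{\int_0^Tf(X_t)^2dt},
\end{equation}
which is the estimator of \cite{AAE} when $f(x)=x$. Our first result, Theorem \ref{test}, states that a consistent estimator exists if and only if
\begin{equation}\label{If}
\mathcal I(f):=\int_\R f(x)^2|x|^{2/H-3}dx=\infty ,
\end{equation}
and that the MLE is then strongly consistent. Condition \eqref{If} always holds when $a+b\le1$. It can fail when $a+b>1$, a part of the range opened up in \cite{AAE}. For example, with $f=\tanh$ the parameter can be estimated consistently exactly when $a+b\le1$.

Next, let $\theta>0$ and $f'(x)\sim\kappa|x|^{\kappa-1}$ as $|x|\to\infty$, with $0<\kappa<1$. Theorems \ref{test}, \ref{super} and \ref{crit} give the following picture.
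\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & Optimal rate & MLE & LSE\\ \hline
$\kappa>\kappa_c$ & $T^{1/(1-\kappa)-H}$ & normal limit, efficient & normal limit, optimal rate\\ \hline
$\kappa=\kappa_c$ & $\sqrt{\log T}$ & normal limit, efficient & inconsistent\\ \hline
$\kappa<\kappa_c$ & \multicolumn{3}{c|}{no consistent estimator}\\ \hline
\end{tabular}
\end{center}
The critical case requires uniqueness for the equation with drift $\theta\sgn(x)|x|^{\kappa_c}$ started at its singular point. There drift and noise have the same size at every scale. Theorem \ref{unique} proves this uniqueness for every $\theta\ge0$.

Two earlier works on the trajectories are closely related. When $b=0$ and $f$ is a pure power, a time change turns \eqref{sde} into the Markov diffusion of Gradinaru and Offret \cite{GO}, whose long-time behavior changes on the same critical line. Power growth of solutions under self-similar noise is studied by Pilipenko and Proske \cite{PP}.

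Section 2 contains the spectral analysis of $B$ and estimates on the solution. Section 3 proves the integral test, and Section 4 the limit theorems. Section 5 concludes. The classical results we use are stated in the Appendix.

\section{Auxiliary Results}

We write $\widehat F(\lambda)=\int e^{-i\lambda r}F_r\,dr$, $\mathbb H^\alpha$ for the $L^2$-Sobolev space of order $\alpha$ on $\R$, and $|\xi|_n$ for the $L^n(\Omega)$ norm. The constants $C$ may change from line to line.

We work with the stationary process $U_s=e^{-Hs}B_{e^s}$, $s\in\R$. The use of this Lamperti transform to find the innovation of a self-similar process is standard; see \cite{NP,Y}.

\begin{lemma}\label{spec}
The spectral density of $U$ is $g(\lambda)/(2\pi(H^2+\lambda^2))$, where
\begin{equation}\label{g}
g(\lambda)=2\Gamma(b+1)\operatorname{Re}\frac{\Gamma(H-b+i\lambda)}{\Gamma(H+i\lambda)} .
\end{equation}
The function $g$ is smooth, even and positive, and $g(\lambda)\asymp(1+|\lambda|)^{-b}$.
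\end{lemma}

\begin{proof}
Let $\beta(\cdot,\cdot)$ be the beta function and $\beta_0=\beta(a+1,b+1)$. By \eqref{cov}, for $s\ge0$,
\[
E(U_0U_s)=\beta_0e^{-Hs}+e^{Hs}\int_0^{e^{-s}}v^a(1-v)^bdv .
\]
This is integrable in $s$, since $a+1-H=H-b>0$. Fubini's theorem gives
\[
\int_0^\infty e^{-i\lambda s}E(U_0U_s)ds=\frac{\beta_0}{H+i\lambda}+\frac{\beta(H-b+i\lambda,b+1)-\beta_0}{H-i\lambda}.
\]
Twice the real part of this expression is $g(\lambda)/(H^2+\lambda^2)$.

For $0<d<1$ and $\operatorname{Re}z>0$, expanding $(1-v)^{d-1}$ in the beta integral gives $\Gamma(z)/\Gamma(z+d)=\sum_{n\ge0}c_n/(z+n)$ with $c_n>0$. Hence this ratio and its reciprocal have positive real part. Taking $d=|b|$ shows that $g>0$; for $b=0$ we have $g=2$. Finally, Stirling's formula gives $g(\lambda)\sim2\Gamma(b+1)\cos(\pi b/2)|\lambda|^{-b}$ at infinity.
\end{proof}

Introduce the outer function
\begin{equation}\label{m}
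m(z)=\exp\left(-\frac1{2\pi}\int_\R\frac{z}{z^2+\lambda^2}\log g(\lambda)\,d\lambda\right),\qquad\operatorname{Re}z>0 .
\end{equation}
Since $\log g$ is smooth, $m$ extends continuously to the imaginary axis, with $|m(i\lambda)|^2=1/g(\lambda)$. The Poisson formula gives $|m(z)|\asymp|1+z|^{b/2}$. Let $k\in L^2(0,\infty)$ have Laplace transform $1/((H+z)m(z))$. By Lemma \ref{A1}, $U$ is mixing and
\begin{equation}\label{innov}
U_s=\int_{-\infty}^sk(s-r)dW_r,
\end{equation}
where $W$ is a two-sided Brownian motion whose increments generate the filtration of $U$.

Let $\mathcal L$ be the Fourier multiplier $m(i\lambda)$. It is an isomorphism from $\mathbb H^{b/2}$ onto $L^2$. The function $m(z)(1+z)^{-b/2}$ and its reciprocal are bounded and analytic in the right half-plane. So, by the Paley-Wiener theorem, $\mathcal L$ and $\mathcal L^{-1}$ are \emph{causal}: $F$ vanishes on $(-\infty,s)$ if and only if $\mathcal LF$ does.

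Since $b<h$, we may fix $\nu,\nu'$ with $\max(b,0)/2<\nu<\nu'<h/2$. Put
\[
\|F\|_s^2=\int_{-\infty}^sF_r^2dr+\int_0^1\int_{-\infty}^{s-\delta}|F_{r+\delta}-F_r|^2dr\,\frac{d\delta}{\delta^{1+2\nu}} .
\]
The even reflection of $F|_{(-\infty,s)}$ about $s$ has $\mathbb H^\nu$ norm at most $C\|F\|_s$. If $\|F\|_s<\infty$ for all $s$, we define $\mathcal LF$ on $(-\infty,s)$ by applying $\mathcal L$ to this reflection. By causality, these definitions agree for different $s$. Fix also $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$.

\begin{lemma}\label{L}
Suppose that $\|F\|_s<\infty$ for all $s$. The following hold with $C$ independent of $F$, $s$ and $\varepsilon$.
\begin{itemize}
\item[(a)] $\int_{-\infty}^sk(s-r)(\mathcal LF)_rdr=\int_{-\infty}^se^{-H(s-r)}F_rdr$.
\item[(b)] $C^{-1}\sum_{n+1\le s}\left(\int\chi(r-n)F_rdr\right)^2\le\int_{-\infty}^s(\mathcal LF)^2_rdr\le C\|F\|_s^2$, where $n$ runs over integers.
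\item[(c)] If $F_r=e^{qr}$ with $q>0$, then $\mathcal LF=m(q)F$.
\item[(d)] For every $\varepsilon>0$ there is a real $\rho\in L^1$, compactly supported in $[0,\infty)$, with $|m(i\lambda)-\widehat\rho(\lambda)|\le\varepsilon(1+\lambda^2)^{\nu/2}$. For such $\rho$,
\[
\int_{-\infty}^s(\mathcal LF-\rho*F)_r^2dr\le C\varepsilon^2\|F\|_s^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) and the upper bound in (b) follow by taking Fourier transforms of the reflected function. For the lower bound, let $F'=\mathcal L^{-1}(1_{(-\infty,s)}\mathcal LF)$. This distribution equals $F$ on $(-\infty,s)$, and its squared $\mathbb H^{-1}$ norm is at most $C\int_{-\infty}^s(\mathcal LF)^2$. Test it against finite sums $\sum c_n\chi(\cdot-n)$, whose squared $\mathbb H^1$ norm is a constant times $\sum c_n^2$.

For (c), by translation invariance it suffices to work on $(-\infty,0)$. With $z=i\lambda$, the Fourier transform of $\mathcal L(e^{-q|\cdot|})$ is
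\[
\frac{m(q)}{q-z}+\left[\frac{m(z)-m(q)}{q-z}+\frac{m(z)}{q+z}\right].
\]
The first term is the transform of $m(q)e^{qr}1_{\{r<0\}}$. The bracket lies in the Hardy space of the right half-plane, so it is the transform of a function supported in $[0,\infty)$.

For (d), let $0<\eta<1$. The function $m(z+\eta)(1+\eta z)^{-2}$ lies in the Hardy space of $\{\operatorname{Re}z>-\eta\}$, so it is the Laplace transform of a real function in $L^1(0,\infty)$. On the imaginary axis it is bounded by $C(1+\lambda^2)^{b/4}$, and it tends to $m$ locally uniformly as $\eta\to0$. Since $\nu>\max(b,0)/2$, a small $\eta$ followed by truncation gives $\rho$. The last inequality follows from Plancherel's theorem and causality.
\end{proof}

The ramp $\psi(t)=\min((t-1)^+,1)$ will replace the Markov property in several arguments. The function $e^{(1-H)r}1_{[0,\log2]}(r)$ lies in $\mathbb H^\nu$ because $\nu<1/2$. Its image $u$ under $\mathcal L$ lies in $L^2$ and vanishes on $(-\infty,0)$. By Lemma \ref{L}(a), $(k*u)(s)=e^{-Hs}\psi(e^s)$. Thus, for every $\tau>0$,
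\begin{equation}\label{shift}
\text{adding }u(r-\log\tau)dr\text{ to }dW_r\text{ adds }\psi_\tau(t):=\tau^H\psi(t/\tau)\text{ to }B_t .
\end{equation}
In the same way, $C_c^\infty(0,\infty)$ is contained in the Cameron-Martin space of $B$. Consequently, on each $[0,T]$, the law of $B$ has full support among the continuous paths starting from $0$.

For $T>0$ put
\[
B^T_t=T^{-H}B_{Tt},\qquad x^T_t=T^{-H}X_{Tt},\qquad f_T(x)=T^{1-H}f(T^Hx).
\]
Then $B^T$ has the law of $B$, and
\begin{equation}\label{scaled}
x^T_t=\theta\int_0^tf_T(x^T_v)dv+B^T_t .
\end{equation}

\begin{lemma}\label{anti}
For all $\theta\ge0$, $T>0$, $v\in\R$ and $\varepsilon>0$, we have $P(|x_1^T-v|\le\varepsilon)\le C\varepsilon$, where $C$ depends only on $(a,b)$.
\end{lemma}

\begin{proof}
By \eqref{shift}, we can write $B^T=B^\perp+\xi\psi_{1/2}$, where $\xi\sim\mathcal N(0,\|u\|_{L^2}^{-2})$ is independent of $B^\perp$. Fix $B^\perp$, and let $D$ be the difference of the solutions of \eqref{scaled} for two values $\xi'>\xi$. Then $D_0=0$ and
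\[
D'_t=c_tD_t+(\xi'-\xi)\psi'_{1/2}(t),
\]
with $c_t$ bounded and nonnegative. Hence $D_1\ge2^{-H}(\xi'-\xi)$. The values of $\xi$ for which $|x_1^T-v|\le\varepsilon$ therefore lie in an interval of length $2^{H+1}\varepsilon$.
\end{proof}

From now on, $F$ denotes the observable process
\begin{equation}\label{F}
F_r=e^{(1-H)r}f(X_{e^r}),\qquad r\in\R .
\end{equation}

\begin{lemma}\label{mom}
(i) For all $\theta\in\R$ and $s\in\R$, $E\|F\|_s^2<\infty$.

(ii) Assume that $\theta\ge0$, $H>1$ and $|f(x)|\le C|x|^{\kappa_c}$. Put $\bar\gamma(r)=\int_\R|f_{e^r}(v)|e^{-|v|}dv$. Then, for $r,s\in\R$ and $0<\delta\le1$,
\begin{equation}\label{mom2}
|F_r|_2\le C\bar\gamma(r),\qquad|F_{r+\delta}-F_r|_2\le C\delta^{\nu'}\bar\gamma(r),\qquad E\|F\|_s^2\le C\int_{-\infty}^s\bar\gamma(r)^2dr .
\end{equation}
\end{lemma}

\begin{proof}
Let $T=e^r$, so that $F_{r+\delta}=e^{(1-H)\delta}f_T(x^T_{e^\delta})$. We have $|f_T(x)|\le C(1+|x|)$, uniformly over $T\le e^s$ in (i) and over all $T$ in (ii). Also $E(B_t-B_1)^2=2\int_1^tv^a(t-v)^bdv$ for $t\ge1$. Gronwall's lemma then gives, for every $n$,
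\begin{equation}\label{gron}
\sup_{t\le e}|x^T_t|\le C\Big(1+\sup_{t\le e}|B^T_t|\Big),\qquad|x^T_{e^\delta}-x^T_1|_n\le C_n\delta^h .
\end{equation}
The Lipschitz constant of $f_T$ is at most $CT$. So for $r\le s$ we get $|F_r|_2\le Ce^r$ and $|F_{r+\delta}-F_r|_2\le Ce^r\delta^h$, which proves (i).

For (ii), let $\pi(v)$ be the probability that $v$ lies between $x^T_1$ and $x^T_{e^\delta}$. Fix $h_1\in(2\nu',h)$. By Lemma \ref{anti} and \eqref{gron} with $n$ large,
\[
\pi(v)\le P(|x^T_1-v|\le\delta^{h_1})+P(|x^T_{e^\delta}-x^T_1|>\delta^{h_1})\le C\delta^{h_1}.
\]
By \eqref{gron} and Fernique's theorem, we also have $\pi(v)\le Ce^{-cv^2}$ for some $c>0$. Interpolating, $\pi(v)^{1/2}\le C\delta^{\nu'}e^{-|v|}$. Since $df_T$ is a positive measure, Minkowski's inequality yields
\[
|f_T(x^T_{e^\delta})-f_T(x^T_1)|_2\le\int\pi(v)^{1/2}df_T(v)\le C\delta^{\nu'}\int e^{-|v|}df_T(v)=C\delta^{\nu'}\bar\gamma(r).
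\]
The same argument for the interval between $0$ and $x^T_t$ gives $|f_T(x^T_t)|_2\le C\bar\gamma(r)$ for $t\le e$. This proves the first two bounds in \eqref{mom2}. The third follows because $\nu'>\nu$.
\end{proof}

\section{Consistent estimation based on continuous-time observation}

Let $P_\theta$ be the law of $(X_t)_{t\ge0}$, and let $\mathcal F_T$ be the $\sigma$-field generated by $(X_t)_{t\le T}$. With $F$ as in \eqref{F}, put
\[
Q=\mathcal LF,\qquad S_T=\int_{-\infty}^{\log T}Q_r^2dr,\qquad 0<T\le\infty .
\]
These are non-anticipating functionals of $X$ which do not involve $\theta$. By Lemmas \ref{L}(b) and \ref{mom}(i), $S_T<\infty$ almost surely under every $P_\theta$ when $T<\infty$.

Under $P_0$ we have $X=B$. Let $W^0$ be the corresponding Brownian motion in \eqref{innov}, regarded as a functional of $X$, and put $N_T=\int_{-\infty}^{\log T}Q\,dW^0$. The next lemma follows the classical localization argument of \cite[Chapter 7]{LS}.

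\begin{lemma}\label{lik}
For $\theta\in\R$, $0<T\le\infty$ and $A\in\mathcal F_T$,
\begin{equation}\label{dens}
P_\theta(A\cap\{S_T<\infty\})=E_0\left[1_{A\cap\{S_T<\infty\}}\exp\left(\theta N_T-\tfrac12\theta^2S_T\right)\right].
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_n=\inf\{t:S_t\ge n\}$ and $d\widetilde P=\exp(\theta N_{\tau_n}-\theta^2S_{\tau_n}/2)dP_0$. By Girsanov's theorem,
\[
d\widetilde W_r=dW^0_r-\theta Q_r1_{\{r\le\log\tau_n\}}dr
\]
defines a Brownian motion under $\widetilde P$. Let $\widetilde B$ be the wfBm obtained from it by \eqref{innov}. Lemma \ref{L}(a) gives $\widetilde B_t=X_t-\theta\int_0^tf(X_v)dv$ for $t\le\tau_n$.

Since $f$ is Lipschitz, $X$ coincides up to $\tau_n$ with the solution of \eqref{sde} driven by $\widetilde B$. The two paths therefore have the same $\tau_n$, and
\[
P_\theta(A\cap\{S_T<n\})=\widetilde P(A\cap\{S_T<n\}).
\]
Letting $n\to\infty$ gives \eqref{dens}.
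\end{proof}

In particular, all the $P_\theta$ are equivalent on $\mathcal F_T$ for $T<\infty$. Under $P_\theta$, the process $M=N-\theta S$ is a continuous local martingale with bracket $S$. The MLE is $\widehat\theta_T=N_T/S_T$, set to $0$ when $S_T=0$. We have
\begin{equation}\label{quad}
\log\frac{dP_{\theta+v}}{dP_\theta}\Big|_{\mathcal F_T}=vM_T-\frac{v^2}2S_T,\qquad\widehat\theta_T-\theta=\frac{M_T}{S_T}\ \text{ on }\{S_T>0\}.
\end{equation}

\begin{theorem}\label{test}
Assume $(\mathcal H)$ and $a>-1$, $|b|<1$, $|b|<a+1$. Let $\mathcal I(f)$ be the integral in \eqref{If}.
\begin{itemize}
\item[(i)] If $\mathcal I(f)=\infty$, then for every $\theta\in\R$, $\widehat\theta_T\to\theta$ almost surely as $T\to\infty$.
\item[(ii)] If $\mathcal I(f)<\infty$, then no estimator is consistent in probability at two different values of $\theta\in\R$. Moreover, the laws $P_\theta$, $\theta\ge0$, of the whole trajectory are mutually equivalent.
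\end{itemize}
\end{theorem}

\begin{proof}
(i) The integral converges at $0$ because $f$ is Lipschitz. By symmetry, we may suppose that it diverges at $+\infty$. Put $a_n=e^{(1-H)n}f(e^{Hn})$. Since $f$ is nondecreasing, the integral over $[e^{H(n-1)},e^{Hn}]$ is at most $Ca_n^2$. Hence $\sum_{n\ge1}a_n^2=\infty$.

Work first under $P_0$, and let $A_n=\{U\ge1\text{ on }[n,n+1]\}$. The support property gives $P_0(A_0)>0$. On $A_n$ we have $F\ge a_n/C$ throughout $[n,n+1]$. Lemma \ref{L}(b) thus gives
\[
\sum_{n\ge1}a_n^21_{A_n}\le CS_\infty .
\]
We conclude as in Jeulin's lemma \cite{J}. For $D=\{S_\infty\le K\}$, we get $\sum a_n^2P_0(A_n\cap D)\le CK$. By mixing, $P_0(A_n\cap D)\to P_0(A_0)P_0(D)$, which forces $P_0(D)=0$.

So $S_\infty=\infty$ almost surely under $P_0$. By \eqref{dens} with $T=\infty$, the same holds under every $P_\theta$. Now apply \eqref{quad} and Lemma \ref{A2}.

(ii) Since $f$ is monotone and not identically zero, $\mathcal I(f)<\infty$ forces $H>1$. Bounding the integral between $x$ and $2x$ from below gives $|f(x)|\le C|x|^{\kappa_c}$. A change of variables gives
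\[
\int_\R f_{e^r}(v)^2dr\le H^{-1}|v|^{2\kappa_c}\mathcal I(f),
\]
so $\bar\gamma\in L^2(\R)$ by Minkowski's inequality. By Lemmas \ref{L}(b) and \ref{mom}(ii), $E_\theta S_\infty<\infty$ for every $\theta\ge0$.

Formula \eqref{dens} now shows that $P_\theta$ is equivalent to $P_0$ for $\theta\ge0$, and that $P_0\ll P_\theta$ for every real $\theta$. An estimator that is consistent at $\theta$ therefore also tends to $\theta$ in $P_0$-probability. This can happen for at most one $\theta$.
\end{proof}

\section{Asymptotic distributions and optimal rates}

In this section $\theta>0$. Local asymptotic normality (LAN) and efficiency are meant as in Lemma \ref{A2}, and an optimal rate means the LAN rate.

\subsection{The estimators above the threshold}

\begin{theorem}\label{super}
Assume $(\mathcal H)$ and $\theta>0$. Suppose that $f$ is differentiable for large $|x|$, with $f'(x)\sim\kappa|x|^{\kappa-1}$ as $|x|\to\infty$, where $\max(\kappa_c,0)<\kappa<1$. Put
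\[
p=\frac1{1-\kappa},\qquad q=p-H>0,\qquad c=(\theta/p)^{p-1}.
\]
Then $|X_t|\sim(\theta t/p)^p$ almost surely. The model is LAN at the rate $T^q$, the MLE is efficient, and
\begin{equation}\label{mle1}
T^q(\widehat\theta_T-\theta)\law\mathcal N\left(0,\ \frac{2q}{c^2}\exp\Big(\frac1\pi\int_\R\frac{q\log g(\lambda)}{q^2+\lambda^2}d\lambda\Big)\right),
\end{equation}
with $g$ given by \eqref{g}. Moreover,
\begin{equation}\label{lse1}
T^q(\widetilde\theta_T-\theta)\law\mathcal N\left(0,\ \frac{2(2p-1)^2(a+b+p)\,\beta(a+p,b+1)}{c^2(a+b+2p-1)}\right).
\end{equation}
\end{theorem}

\begin{proof}
By Kolmogorov's criterion, the $(h/2)$-H\"older norm of $U$ on $[0,2]$, including the supremum norm, has finite mean. By stationarity and the Borel-Cantelli lemma, the norm on $[n,n+2]$ is almost surely $O(n)$. In particular, $B_t=o(t^p)$.

\emph{Step 1: the solution escapes.} Fix $\varepsilon>0$. Choose $A>0$ so that the event
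\[
\Omega_T=\left\{|B^T_t-B^T_1|\le\varepsilon/4+A(t^p-1)\text{ for all }t\ge1\right\}
\]
has probability at least $1-\varepsilon$. This probability does not depend on $T$. Put $K=\frac\theta2T^{1-H/p}$. Since $p>H$, we can fix $T$ so large that
\[
\theta|f_T(x)|\ge K|x|^\kappa\ \text{ for }|x|\ge\varepsilon/2,\qquad K(\varepsilon/2)^\kappa/p\ge A+\varepsilon/2 .
\]
Suppose that $\Omega_T$ occurs and $x^T_1\ge\varepsilon$. If $x^T_v\ge\varepsilon v^p/2$ on $[1,t]$, then \eqref{scaled} and $p\kappa=p-1$ give
\[
x^T_t\ge\frac{3\varepsilon}4+\left(\frac{K(\varepsilon/2)^\kappa}{p}-A\right)(t^p-1)>\frac\varepsilon2t^p .
\]
By continuity, $x^T_t>\varepsilon t^p/2$ for all $t\ge1$. The case $x^T_1\le-\varepsilon$ is symmetric. By Lemma \ref{anti}, $\liminf|X_t|/t^p>0$ with probability at least $1-C\varepsilon$, and hence almost surely.

Let $\varsigma\in\{-1,1\}$ be the eventual sign of $X$, and put $Y=X-B$. Then $Y_t\sim X_t$ and $Y'_t=\theta f(X_t)\sim\varsigma\theta|Y_t|^\kappa$. Hence $(|Y|^{1/p})'\to\theta/p$, and
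\begin{equation}\label{growth}
X_t\sim Y_t\sim\varsigma(\theta t/p)^p,\qquad f(X_t)\sim\varsigma ct^{p-1}.
\end{equation}

\emph{Step 2: the MLE.} Put $R_r=F_r-\varsigma ce^{qr}$. By \eqref{growth}, $R_r=o(e^{qr})$. For $t=e^r$ large and $0<\delta\le1$, the assumption on $f'$ gives, with a random constant $C$,
\[
|f(X_{te^\delta})-f(X_t)|\le Ct^{-1}\left(t^p\delta+t^Hr\delta^{h/2}\right)\le Ct^{p-1}\delta^{h/2}.
\]
So $e^{-qr}|R_{r+\delta}-R_r|$ is at most $C\delta^{h/2}$ and tends to $0$ as $r\to\infty$. Since $\nu<h/2$, dominated convergence gives $\|R\|_s^2=o(e^{2qs})$. By Lemma \ref{L}(b) and (c),
\[
T^{-2q}S_T\longrightarrow\frac{c^2m(q)^2}{2q}\quad\text{almost surely}.
\]
LAN, efficiency and \eqref{mle1} now follow from \eqref{m}, \eqref{quad} and Lemma \ref{A2}.

\emph{Step 3: the LSE.} Since $\int_0^{Y_T}f=\theta\int_0^Tf(Y_t)f(X_t)dt$, we have
\begin{equation}\label{num}
(\widetilde\theta_T-\theta)\int_0^Tf(X_t)^2dt=\int_{Y_T}^{X_T}f(x)dx-\theta\int_0^T\big(f(X_t)-f(Y_t)\big)f(X_t)dt .
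\end{equation}
By \eqref{growth} and the mean value theorem,
\begin{equation}\label{mvt}
\theta\big(f(X_t)-f(Y_t)\big)=(p-1+o(1))B_t/t .
\end{equation}
By self-similarity, $\int_0^Tt^{p-2}|B_t|dt=O_P(T^{p-1+H})$. So the right side of \eqref{num} equals $\varsigma cT^{p-1+H}(\eta_T+o_P(1))$, where
\[
\eta_T=\int_{[0,1]}B^T_t\,\omega(dt),\qquad\omega(dt)=\delta_1(dt)-(p-1)t^{p-2}dt .
\]
As $\int_0^Tf(X_t)^2dt\sim c^2T^{2p-1}/(2p-1)$, we obtain
\[
T^q(\widetilde\theta_T-\theta)=\varsigma(2p-1)c^{-1}\eta_T+o_P(1).
\]
The variable $\eta_T$ is centered Gaussian, with a law independent of $T$. By mixing, it is asymptotically independent of $\varsigma$. Finally, $\omega((v,1])=v^{p-1}$ for $0<v<1$, so \eqref{cov} gives
\[
E\eta_T^2=2\int\omega(dt)\int_0^tv^{a+p-1}(t-v)^bdv=2\beta(a+p,b+1)\frac{a+b+p}{a+b+2p-1}.
\]
This proves \eqref{lse1}.
\end{proof}

When $H>1$, the ratio of the variances in \eqref{mle1} and \eqref{lse1} tends to $0$ as $\kappa\downarrow\kappa_c$. For $b=0$ this ratio equals $1-a^2/(2p-1)^2$.

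Under the assumptions of Theorem \ref{super}, two discrete observations already give the optimal rate. Put
\[
\check\theta_T=\frac2T\int_{X_{T/2}}^{X_T}\frac{dx}{f(x)},
\]
which is almost surely well defined for large $T$. We have $\int_{Y_{T/2}}^{Y_T}dx/f(x)=\theta\int_{T/2}^Tf(X_t)/f(Y_t)\,dt$. Using \eqref{growth}, \eqref{mvt} and mixing as in Step 3, we get
\[
T^q(\check\theta_T-\theta)\law\frac2c\left(B_1-2^{p-1}B_{1/2}+(p-1)\int_{1/2}^1t^{-p}B_tdt\right).
\]

\subsection{The estimators at the threshold}

Let $H>1$ and $f_*(x)=\sgn(x)|x|^{\kappa_c}$. For $\vartheta\ge0$ and a continuous path $w$ with $w_0=0$, consider
\begin{equation}\label{peano}
x_t=\vartheta\int_0^tf_*(x_v)dv+w_t,\qquad t\ge0 .
\end{equation}
This equation is invariant under the scaling $(x,w)\mapsto(T^{-H}x_{T\cdot},T^{-H}w_{T\cdot})$. For $w=0$ and $\vartheta>0$ it has infinitely many solutions.

The proof below adapts two known ideas: coupling by an adapted shift of the noise, as in Hairer \cite{Hai}, and the use of order to obtain synchronization, as in \cite{FGS}.

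\begin{theorem}\label{unique}
Assume that $H>1$ and $\vartheta\ge0$. For almost every path $w$ of $B^{a,b}$, equation \eqref{peano} has exactly one continuous solution.
\end{theorem}

\begin{proof}
Let $x^+(w)$ and $x^-(w)$ be the largest and smallest solutions (Lemma \ref{A3}), and put $D=x^+-x^-$. By scaling and continuity, it suffices to prove that $D_1(B)=0$ almost surely.

\emph{Step 1: $P(D_1(B)\le\delta)>0$ for every $\delta>0$.} Take $w_t=t$. Every solution satisfies $x_t\sim t$ at $0$. It therefore stays positive, and $x_t\ge t$. Consequently,
\[
D_t\le\vartheta\kappa_c\int_0^tv^{\kappa_c-1}D_vdv,
\]
and Gronwall's lemma gives $D=0$ for this path. The map $w\mapsto D_1(w)$ is upper semicontinuous and $B$ has full support, so the claim follows.

\emph{Step 2: a small shift reverses the order.} Fix $\varepsilon>0$. Choose $\delta\in(0,\varepsilon/2)$ with $2\vartheta\delta^{\kappa_c}\le\varepsilon/2$. Let $\tau$ be the smallest $t\in\{e^{-n},e^{-n+1},\dots,e^{-1}\}$ such that $D_t(B)\le\delta t^H$, with $\tau=\infty$ if there is none. This is a stopping time. The sequence $e^{jH}D_{e^{-j}}(B)=D_1(B^{e^{-j}})$ is stationary and ergodic. By Step 1, we may take $n$ so large that $P(\tau=\infty)\le\varepsilon$.

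Put $\widetilde B=B+\varepsilon\psi_\tau$ on $\{\tau<\infty\}$, and $\widetilde B=B$ otherwise. On $\{\tau<\infty\}$, let
\[
\Delta_t=\tau^{-H}\left(x^+_{\tau t}(B)-x^-_{\tau t}(\widetilde B)\right).
\]
Since $\widetilde B=B$ on $[0,\tau]$, we have $\Delta_1\le\delta$. On $(1,2)$,
\[
\Delta'_t\le2\vartheta\max(\Delta_t,0)^{\kappa_c}-\varepsilon,
\]
and the right side is at most $-\varepsilon/2$ whenever $\Delta_t\le\delta$. Hence $\Delta_2\le\delta-\varepsilon/2<0$. For $t>2$, monotonicity of $f_*$ gives $\Delta'_t\le0$ as long as $\Delta_t<0$. So $\Delta$ stays negative. As $2\tau<1$, we conclude that
\begin{equation}\label{order}
x^-_1(\widetilde B)>x^+_1(B)\quad\text{on }\{\tau<\infty\}.
\end{equation}

\emph{Step 3: comparison of the laws.} By \eqref{shift}, $\widetilde B$ arises from an adapted shift of $W$ whose $L^2$ norm is at most $\varepsilon\|u\|_{L^2}$. By Girsanov's theorem, $\widetilde B$ is a wfBm under a probability whose density has second moment at most $\exp(\varepsilon^2\|u\|_{L^2}^2)$. Together with \eqref{order}, this gives, for every $y$,
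\[
P(x_1^+(B)>y)\le\varepsilon+P(x_1^-(\widetilde B)>y)\le\varepsilon+P(x_1^-(B)>y)+\left(e^{\varepsilon^2\|u\|_{L^2}^2}-1\right)^{1/2}.
\]
Let $\varepsilon\to0$. Since $x_1^-\le x_1^+$, we get $P(x_1^-(B)\le y<x_1^+(B))=0$ for all $y$. Hence $D_1(B)=0$ almost surely.
\end{proof}

Write $\Xi=x^+(B)$ for this solution, and put
\[
F^*_r=f_*(e^{-Hr}\Xi_{e^r})=f_*\big(x^+_1(B^{e^r})\big).
\]
The process $F^*$ is continuous, stationary and mixing. By Gronwall's lemma, its supremum over a bounded interval has moments of all orders. Define the finite measure $\mu_\vartheta$ and the number $J(\vartheta)$ by
\begin{equation}\label{Jdef}
E(F^*_0F^*_r)=\int_\R e^{i\lambda r}\mu_\vartheta(d\lambda),\qquad J(\vartheta)=\int_\R\frac{\mu_\vartheta(d\lambda)}{g(\lambda)} .
\end{equation}

\begin{theorem}\label{crit}
Assume $(\mathcal H)$, $H>1$, $\theta>0$ and $\mathcal I(f)=\infty$. Suppose that, as $y\to+\infty$,
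\begin{equation}\label{rv}
\frac{f(yx)}{f(y)}\longrightarrow f_*(x)\ \text{ for all }x\in\R,\qquad\frac{f(y)}{y^{\kappa_c}}\longrightarrow\ell\in[0,\infty).
\end{equation}
Put $V_T=H^{-1}\int_1^{T^H}f(x)^2x^{2/H-3}dx$. Then $0<J(\theta\ell)<\infty$, the model is LAN at the rate $\sqrt{V_T}$, the MLE is efficient, and
\[
\sqrt{V_T}\,(\widehat\theta_T-\theta)\law\mathcal N\left(0,1/J(\theta\ell)\right).
\]
The LSE does not converge to $\theta$ in probability.
\end{theorem}

If $f(x)\sim f_*(x)$ as $|x|\to\infty$, then $\ell=1$ and $V_T\sim\log T$. If $f(x)\sim f_*(x)(\log|x|)^{-\alpha}$, the optimal rate is of order $(\log T)^{1/2-\alpha}$ for $0<\alpha<1/2$, and $\sqrt{\log\log T}$ for $\alpha=1/2$. For $\alpha>1/2$, Theorem \ref{test} excludes consistent estimation.

\begin{proof}
Take $\vartheta=\theta\ell$ and $\gamma(r)=e^{(1-H)r}f(e^{Hr})$. Then $\gamma(r)\to\ell$. Since $-f(-y)\sim f(y)$ and $\mathcal I(f)=\infty$, we have $V_T=\int_0^{\log T}\gamma(r)^2dr\to\infty$.

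By monotonicity, the first limit in \eqref{rv} is locally uniform in $x$. Thus $f_{e^r}/\gamma(r)\to f_*$ locally uniformly, and $\gamma(r+v)/\gamma(r)\to1$ locally uniformly in $v$. For large $y$ we have $|f(\pm2y)|\le2f(y)$. Iterating this bound gives, for large $r$,
\begin{equation}\label{potter}
|f_{e^r}(x)|\le C\gamma(r)(1+|x|),\qquad\bar\gamma(r)\le C\gamma(r).
\end{equation}
Also $|f(x)|\le C|x|^{\kappa_c}$ and $\bar\gamma(r)\le Ce^r$. Hence Lemma \ref{mom}(ii) gives, for large $T$,
\begin{equation}\label{FV}
E\|F\|_{\log T}^2\le CV_T .
\end{equation}

\emph{Step 1: stationary approximation.} Let $y^T(w)$ be the solution of $y=\theta\int_0^\cdot f_T(y_v)dv+w$, so that $x^T=y^T(B^T)$. We have $\theta f_T\to\vartheta f_*$ locally uniformly. By Theorem \ref{unique} and Lemma \ref{A3},
\begin{equation}\label{conv}
y^T(B)\longrightarrow\Xi\quad\text{locally uniformly, almost surely.}
\end{equation}
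By \eqref{gron} and \eqref{potter}, it follows that $f_T(y^T_1(B))/\gamma(\log T)\to f_*(\Xi_1)$ in $L^2$. Since $B^T$ has the law of $B$, this means that
\begin{equation}\label{approx}
|F_r-\gamma(r)F^*_r|_2=o(\gamma(r)),\qquad r\to\infty .
\end{equation}
Divide the second bound in \eqref{mom2} by $\gamma(r)$ and let $r\to\infty$. We get $|F^*_\delta-F^*_0|_2\le C\delta^{\nu'}$, and therefore
\begin{equation}\label{mufin}
\int(1+\lambda^2)^\nu\mu_\vartheta(d\lambda)<\infty .
\end{equation}
As $2\nu>b$, this shows that $J(\vartheta)<\infty$. If $J(\vartheta)$ were $0$, then $\Xi\equiv0$ and so $B\equiv0$, which is false.

\emph{Step 2: the information.} Fix $\varepsilon>0$ and take $\rho$ from Lemma \ref{L}(d). Since $\rho$ has compact support, \eqref{approx} gives
\[
|(\rho*F)_r-\gamma(r)(\rho*F^*)_r|_2=o(\gamma(r)).
\]
The process $\xi_r=(\rho*F^*)_r^2$ is stationary and square integrable, and its covariance tends to $0$ by mixing. Because $\gamma$ is bounded, for every $L>0$,
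\[
\operatorname{Var}\int_0^{\log T}\gamma(r)^2\xi_rdr\le CLV_T+V_T^2\sup_{r\ge L}|\operatorname{Cov}(\xi_0,\xi_r)| .
\]
So this variance is $o(V_T^2)$, and
\[
\frac1{V_T}\int_{-\infty}^{\log T}(\rho*F)_r^2dr\longrightarrow E\xi_0=\int|\widehat\rho|^2d\mu_\vartheta\quad\text{in }L^1 .
\]
By Lemma \ref{L}(d) and \eqref{FV}, $E\int_{-\infty}^{\log T}(Q-\rho*F)^2_rdr\le C\varepsilon^2V_T$. By \eqref{mufin} and $|m(i\lambda)|^2=1/g(\lambda)$, the square roots of $\int|\widehat\rho|^2d\mu_\vartheta$ and $J(\vartheta)$ differ by at most $C\varepsilon$. The triangle inequality gives
\[
\limsup_{T\to\infty}\Big|\sqrt{S_T/V_T}-\sqrt{J(\vartheta)}\Big|_2\le C\varepsilon ,
\]
with $C$ independent of $\varepsilon$. Hence $S_T/V_T\to J(\vartheta)$ in probability. The assertions on LAN and on the MLE follow from \eqref{quad} and Lemma \ref{A2}.

\emph{Step 3: the LSE.} Rescaling \eqref{lse} gives $\widetilde\theta_T=\int_0^{x^T_1}f_T(v)dv\big/\int_0^1f_T(x^T_t)^2dt$. By \eqref{conv},
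\[
\gamma(\log T)\,\widetilde\theta_T\law\frac{|\Xi_1|^{1+\kappa_c}}{(1+\kappa_c)\int_0^1|\Xi_t|^{2\kappa_c}dt}.
\]
If $\widetilde\theta_T\to\theta$ in probability, this limit equals $\vartheta$ almost surely. By scaling and continuity, we would then have
\[
|\Xi_t|^{1+\kappa_c}=(1+\kappa_c)\vartheta\int_0^t|\Xi_v|^{2\kappa_c}dv\quad\text{for all }t.
\]
So $|\Xi|$ would be nondecreasing, with $\Xi'=\vartheta f_*(\Xi)$ wherever $\Xi\ne0$. This gives $B\equiv0$ in \eqref{peano}, a contradiction.
\end{proof}

\section{Conclusion}

In the linear model of \cite{AAE}, the weight only changes the rate by a polynomial factor. For a nondecreasing Lipschitz drift vanishing at $0$, it can decide whether estimation is possible at all.
\begin{itemize}
\item For all admissible $(a,b)$, a consistent estimator based on a continuous record exists exactly when \eqref{If} holds. The MLE is then strongly consistent.
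\item For $\theta>0$ and the drifts of Theorems \ref{super} and \ref{crit}, the MLE is efficient. Its rate is polynomial above the threshold and at most $\sqrt{\log T}$ in the critical cases considered. The LSE has the optimal rate in the first situation and is inconsistent in the second.
\end{itemize}
The impossibility result applies a fortiori to discrete observations. We have not treated non-monotone drifts, rates for $\theta<0$, or estimation from discrete observations at the threshold.

\section{Appendix}

We state the classical facts used above.

\begin{lemma}[Karhunen, Maruyama; see \cite{DM}]\label{A1}
Let $U$ be a continuous centered stationary Gaussian process with spectral density $|\widehat k|^2/(2\pi)$, where $k\in L^2(0,\infty)$ is real and its Laplace transform is an outer function. Then \eqref{innov} holds for a two-sided Brownian motion $W$. For each $s$, the increments of $W$ up to $s$ generate the same completed $\sigma$-field as $(U_r)_{r\le s}$. Moreover, $U$ is mixing: for square integrable functionals $\zeta$ and $\xi$,
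\[
\operatorname{Cov}\big(\zeta(U),\xi(U_{r+\cdot})\big)\longrightarrow0\quad\text{as }|r|\to\infty .
\]
\end{lemma}

\begin{lemma}[{see \cite[Chapter V]{RY} and \cite[Chapter II]{IH}}]\label{A2}
Let $M$ be a continuous local martingale starting from $0$, with bracket $S$. Then $M_T/S_T\to0$ almost surely on $\{S_\infty=\infty\}$. If $v_T\to\infty$ is deterministic and $S_T/v_T$ tends in probability to a constant $I\in(0,\infty)$, then $M_T/\sqrt{v_T}\law\mathcal N(0,I)$.

In this last case, a model satisfying \eqref{quad} is LAN at $\theta$ with rate $\sqrt{v_T}$ and information $I$. By H\'ajek's convolution theorem, the limit law of any regular estimator is $\mathcal N(0,1/I)$ convolved with a probability measure. The estimator $\theta+M_T/S_T$ is regular with limit law $\mathcal N(0,1/I)$, and is in this sense efficient.
\end{lemma}

\begin{lemma}[{Peano, Kamke; see \cite[Chapters II and III]{Har}}]\label{A3}
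Let $\varphi:\R\to\R$ be continuous with $|\varphi(x)|\le C(1+|x|)$, and let $w$ be continuous. The equation $x_t=\int_0^t\varphi(x_v)dv+w_t$ has a largest solution $x^+$ and a smallest solution $x^-$ on $[0,\infty)$. Their restrictions to $[0,t]$ depend only on $w|_{[0,t]}$.

Suppose that $\varphi_n\to\varphi$ and $w_n\to w$ locally uniformly, where $\varphi_n$ and $w_n$ are continuous and the $\varphi_n$ obey the same growth bound. Then any sequence of corresponding solutions is relatively compact for locally uniform convergence, and its limit points solve the limit equation. In particular, $w\mapsto x_t^+(w)$ is upper semicontinuous and $w\mapsto x_t^-(w)$ is lower semicontinuous.
\end{lemma}

\begin{thebibliography}{99}\small
\bibitem{AAE} A. Alsenafi, M. Al-Foraih, K. Es-Sebaiy (2020). Least squares estimation for non-ergodic weighted fractional Ornstein-Uhlenbeck process of general parameters. arXiv:2002.06861.
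\bibitem{BGT} T. Bojdecki, L. G. Gorostiza, A. Talarczyk (2007). Some extensions of fractional Brownian motion and sub-fractional Brownian motion related to particle systems. \emph{Electron. Commun. Probab.} 12.
\bibitem{CSC} P. Cheng, G. Shen, Q. Chen (2017). Parameter estimation for nonergodic Ornstein-Uhlenbeck process driven by the weighted fractional Brownian motion. \emph{Adv. Difference Equ.}
\bibitem{DK} H. M. Dietz, Yu. A. Kutoyants (2003). Parameter estimation for some non-recurrent solutions of SDE. \emph{Statist. Decisions} 21.
\bibitem{DM} H. Dym, H. P. McKean (1976). \emph{Gaussian Processes, Function Theory, and the Inverse Spectral Problem}. Academic Press.
\bibitem{EEO} M. El Machkouri, K. Es-Sebaiy, Y. Ouknine (2016). Least squares estimator for non-ergodic Ornstein-Uhlenbeck processes driven by Gaussian processes. \emph{J. Korean Statist. Soc.} 45.
\bibitem{FGS} F. Flandoli, B. Gess, M. Scheutzow (2017). Synchronization by noise for order-preserving random dynamical systems. \emph{Ann. Probab.} 45.
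\bibitem{GO} M. Gradinaru, Y. Offret (2013). Existence and asymptotic behaviour of some time-inhomogeneous diffusions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49.
\bibitem{Hai} M. Hairer (2005). Ergodicity of stochastic differential equations driven by fractional Brownian motion. \emph{Ann. Probab.} 33.
\bibitem{Har} P. Hartman (1964). \emph{Ordinary Differential Equations}. Wiley.
\bibitem{HNZ} Y. Hu, D. Nualart, H. Zhou (2018). Drift parameter estimation for nonlinear stochastic differential equations driven by fractional Brownian motion. arXiv:1803.01032.
\bibitem{IH} I. A. Ibragimov, R. Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\bibitem{J} T. Jeulin (1982). Sur la convergence absolue de certaines int\'egrales. \emph{S\'eminaire de Probabilit\'es XVI}. Springer.
\bibitem{K} Yu. A. Kutoyants (2004). \emph{Statistical Inference for Ergodic Diffusion Processes}. Springer.
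\bibitem{LS} R. S. Liptser, A. N. Shiryaev (2001). \emph{Statistics of Random Processes I}, 2nd ed. Springer.
\bibitem{MRY} Yu. Mishura, K. Ralchenko, M. Yakovliev (2026). Parameter estimation in models with explosive drift and Gaussian noise. arXiv:2611.16790.
\bibitem{NP} C. J. Nuzman, H. V. Poor (2000). Linear estimation of self-similar processes via Lamperti's transformation. \emph{J. Appl. Probab.} 37.
\bibitem{PTV} F. Panloup, S. Tindel, M. Varvenne (2019). A general drift estimation procedure for stochastic differential equations with additive fractional noise. arXiv:1903.10769.
\bibitem{PP} A. Pilipenko, F. Proske (2018). On perturbations of an ODE with non-Lipschitz coefficients by a small self-similar noise. \emph{Statist. Probab. Lett.} 132.
\bibitem{RY} D. Revuz, M. Yor (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\bibitem{SYY} G. Shen, X. Yin, L. Yan (2016). Least squares estimation for Ornstein-Uhlenbeck processes driven by the weighted fractional Brownian motion. \emph{Acta Math. Sci.} 36.
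\bibitem{TV} C. A. Tudor, F. G. Viens (2007). Statistical aspects of the fractional stochastic calculus. \emph{Ann. Statist.} 35.
\bibitem{Y} A. Yazigi (2014). Representation of self-similar Gaussian processes. arXiv:1401.3236.
\end{thebibliography}

\end{document}
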